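# AN EFFICIENT APPROXIMATION SCHEME FOR THE SAVING IN OPTIMAL DIVERSITY MANAGEMENT WITH INDEPENDENT OPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Optimal Diversity Management Problem a manufacturer produces only $p$ of the $2^n$ configurations of $n$ options, and serves each order with the cheapest produced configuration that contains it. We study forecasted instances in which the options are requested independently, with arbitrary probabilities and costs. For every $p$, a randomized algorithm finds at most $p$ configurations whose expected saving, compared with producing the full configuration alone, is at least $1-\varepsilon$ times the optimal saving. Its running time is $f(\varepsilon)\,p$ times a fixed polynomial in the length of the option data, so the $2^n$ configurations are never enumerated. The optimal saving itself is approximated deterministically, even when $p$ is written in binary. There is no fully polynomial scheme unless P = NP. For independent groups of options of bounded size, with arbitrary dependence inside each group, we give a polynomial scheme with additive error $\varepsilon$ times the cost of the full configuration.

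**keywords:** p-median; spanning star forest; approximation scheme; product distribution

## 1. Introduction

This paper concerns instances of the *Optimal Diversity Management Problem* (ODMP) that are too large to be written down. The ODMP was studied by Briant and Naddef [5], and decomposition methods for it appear in [2, 3, 16]. Agra, Cardoso, Cerdeira, Miranda and Rocha [1] modelled it as a minimum weight spanning star forest problem and applied a greedy algorithm to forecasted instances with over two million configurations. They asked how to cope with the exponential growth of such instances, how to exploit the structure of the inclusion digraph, and how few configurations meet a prescribed give-away. They also regarded the absence of lower bounds as the main weakness of their study.

All these methods start from the explicit list of configurations. The greedy algorithm obtains at least $1-1/e$ of the optimal *saving*, that is, of the reduction in cost relative to the trivial solution [6]. For general location problems this ratio cannot be improved unless P = NP [9]. With independent options, the case $p=2$ is the all-or-nothing subset problem, for which Goldberg and Rudolf [12] proved NP-hardness and gave a fully polynomial scheme. Drygala et al. [7] gave a constant-factor algorithm for a related problem, the choice of a portfolio of independent sets of a matroid under independent 0–1 weights. To our knowledge, no approximation scheme was known for the ODMP with independent options and unrestricted $p$, even with time polynomial in the number of configurations.

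Write $W_p$ for the minimum weight of a spanning star forest with at most $p$ stars. We make two contributions.

i) For independent options, with no restriction on their costs, their probabilities or $p$, we construct a forest with at most $p$ stars and expected weight at most
$$W_p+\varepsilon\,(W_1-W_p).$$
Its centers are listed in time $f(\varepsilon)\,p\,|I|^{O(1)}$, where $|I|$ is the binary length of the option data and of $p$. Upper and lower bounds on $W_p$ of this accuracy are computed deterministically in time $f(\varepsilon)|I|^{O(1)}$. Our $f$ is triply exponential in a power of $1/\varepsilon$. A deterministic scheme with polynomial $f$ would imply P = NP.

ii) For independent groups of options of bounded size, we obtain additive error $\varepsilon$ times the cost of the full configuration, in time polynomial in $|I|$ and $p$ for fixed $\varepsilon$. This complement uses more standard tools.

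Section 2 presents the problem and our assumptions. Section 3 gives the model and proves hardness. Section 4 develops the structural lemmas and the algorithm. Section 5 proves the guarantees, and Section 6 discusses limitations and open questions.

## 2. Problem description

A client orders a set of *options*, called a *configuration*. The manufacturer produces at most $p$ different configurations and fills each order with one that contains it. The *ideal cost* is the cost of the options actually ordered. The *give-away* is the cost of the superfluous options, expressed as a percentage of the ideal cost.

**Problem particularities.** Our setting follows the forecasted instances of [1].

(1) Configurations fall into mutually incompatible classes, and the full configuration of each class is always produced. We treat a single class, and combine classes in Corollary 5.2.

(2) A forecast gives positive demand to every configuration. We model it by a *take rate* for each option, and assume that the options of a class are requested independently. Independence is our assumption, since [1] does not specify how forecasts are made. Theorem 5.3 relaxes it.

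(3) Take rates may be arbitrarily close to 0 or 1, and costs may range over any number of orders of magnitude.

(4) The bound $p$ may not be exceeded.

## 3. Mathematical model and complexity

Let $N=\{1,\dots,n\}$. Option $i$ has a rational cost $c_i>0$ and a rational take rate $q_i\in(0,1)$. Put $z_i=1-q_i$. For $A\subseteq N$, the symbols $c(A)$, $q(A)$ and $z(A)$ denote sums over $A$, and we call $z(A)$ the *mass* of $A$. An option that is not requested is *free*. The random set $Z$ of free options contains each $i$ independently with probability $z_i$.

The inclusion digraph has vertex set $2^N$. For $Y\supsetneq X$ it has an arc $(Y,X)$ of weight $\Pr[N\setminus Z=X]\,(c(Y)-c(X))$. A *spanning star forest* selects some vertices as centers and joins every other vertex to a center containing it. The vertex $N$ is necessarily a center.

We describe each of the other $k=p-1$ centers by the set $S$ of options it omits. This center can serve the order exactly when $S\subseteq Z$, and we then say that $S$ *fits*. For a family $\mathcal S$ of sets put
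$$v_{\mathcal S}(Z)=\max\{c(S):S\in\mathcal S,\ S\subseteq Z\},\qquad v(\mathcal S)=\mathbb E\,v_{\mathcal S}(Z),\qquad V(k)=\max_{|\mathcal S|\le k}v(\mathcal S).$$
An empty maximum is zero. We call $v(\mathcal S)$ the *saving*, or *value*, of $\mathcal S$.

**Proposition 3.1.** *The best forest with centers $N$ and $N\setminus S$, $S\in\mathcal S$, has weight $W_1-v(\mathcal S)$ and expected production cost $c(N)-v(\mathcal S)$. In particular, $V(p-1)=W_1-W_p$.*

*Proof.* The cheapest center containing $N\setminus Z$ costs $c(N)-v_{\mathcal S}(Z)$. This exceeds the cost of the order by $c(Z)-v_{\mathcal S}(Z)$, and $\mathbb E\,c(Z)=W_1$. □

**Theorem 3.2.** *For independent options, computing $V(k)$ is strongly NP-hard. Unless P = NP, no deterministic algorithm approximates $V(k)$ within a factor $1-\varepsilon$ in time polynomial in $|I|$, $k$ and $1/\varepsilon$.*

*Proof.* Let $a_1,\dots,a_n$ be positive integers with sum $A$, and let $m$ divide $A$, where $2\le m\le n$. Deciding whether the integers split into $m$ parts of equal sum is strongly NP-complete [11]. Put $\xi=1/(4A^3)$, $c_i=a_i$, $q_i=\xi a_i$ and $p=m+2$.

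If the empty configuration is not a center, the production cost is at least 1. Suppose that it is a center. Let $\gamma_i$ be the cost of the cheapest center containing $i$, and put $\Sigma=\sum_i a_i\gamma_i\le A^2$. The order $\{i\}$ has probability between $\xi a_i(1-\xi A)$ and $\xi a_i$. Orders with two or more options have total probability at most $\xi^2A^2$. Hence the expected production cost is within $\xi^2A^3=\xi/4$ of $\xi\Sigma$.

Let $x_0$ be the sum of the $a_i$ such that $\{i\}$ is served by $N$. Let $x_1,\dots,x_m$ be the corresponding sums for the other nonempty centers, padded with zeros if necessary. Then
$$\Sigma\ \ge\ Ax_0+\sum_{j=1}^m x_j^2\ \ge\ Ax_0+\frac{(A-x_0)^2}{m}\ \ge\ \frac{A^2}{m}.$$
Equality forces $x_0=0$ and $x_1=\dots=x_m$. Conversely, the parts of an equal splitting attain equality.

Since $\Sigma$ is an integer, the optimal production cost is at most $\xi(A^2/m+1/4)$ if a splitting exists, and at least $\xi(A^2/m+3/4)$ otherwise. As $V(k)\le A$, accuracy $\varepsilon=\xi/(4A)$ distinguishes the two cases. □

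## 4. Optimization techniques

We reduce the search for a good family to the inspection of a bounded number of *templates*. Cheap options are either merged into bundles or handled by random coding. Very expensive options are omitted only one at a time. The remaining options are cut down to bounded total mass and divided into boundedly many pools of interchangeable options.

Let $k\ge1$, and let $1/\varepsilon\ge10$ be an integer. We use the constants
$$B=\varepsilon^{-3},\qquad \theta=\varepsilon^{14},\qquad K=2^{24/\theta},\qquad \delta=\frac{\varepsilon\theta}{2K},\qquad L=\frac{B}{\varepsilon^2\delta},$$
$$M_0=\frac{4L^3}{\varepsilon^3},\qquad M=\frac{L(M_0+1)}{\varepsilon^4},\qquad \eta=\varepsilon^{15}\,27^{-M}.$$
Constants in $O(\cdot)$ are absolute. We repeatedly use the fact that an event of probability $\varepsilon^4$ contributes at most $\varepsilon$ to the mean of a payoff bounded by $B$.

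We need three classical inequalities.

- *Harris* [13]. If $\mathcal A_1,\dots,\mathcal A_r$ are decreasing events for $Z$, then $\Pr[\bigcap_j\mathcal A_j]\ge\prod_j\Pr[\mathcal A_j]$.
- *Van den Berg–Kesten* [4]. If $\mathcal A,\mathcal B\subseteq2^N$ are increasing, the probability that $Z$ contains two disjoint sets, one in $\mathcal A$ and one in $\mathcal B$, is at most $\Pr[\mathcal A]\Pr[\mathcal B]$.
- *Efron–Stein* [8], in its bounded differences form. If a function of independent variables changes by at most $d_j$ when the $j$-th variable changes, its variance is at most $\sum_jd_j^2$.

### Bundling

Call option $i$ *diffuse* if $c_i\le\theta q_i$, and let $D$ be the set of diffuse options. Let $U$ be the set of the other options with $c_i<\varepsilon\delta$.

Sort $U$ by nondecreasing $q_i/c_i$. Cut it into consecutive intervals $A_1,\dots,A_h$ such that $\delta\le c(A_j)<(1+\varepsilon)\delta$ for $j<h$, and $c(A_h)<\delta$. The last interval may be empty. The *reduced instance* is obtained as follows.

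- Delete $A_h$.
- Replace each other $A_j$ by a single option, called *bundle $j$*. It costs $c(A_j)$ and is free when all of $A_j$ is free.
- Round every cost outside $D$ down to a multiple of $\varepsilon^2\delta$.

In the reduced instance every option outside $D$ costs at least $\varepsilon\delta$. Any family for it yields a family for the original instance with the same size and at least the same value. Its optimum $V'(k)$ is therefore at most $V(k)$.

**Lemma 4.1.** *If $V(k)\le2$, then $V'(k)\ge V(k)-O(\varepsilon)$.*

*Proof.* Rounding loses at most a factor $1-\varepsilon$, so we ignore it.

First we show that
$$\min\{c(U),k\}\le K.\tag{4.1}$$
If $c(U)>K$, then $U$ contains $24/\theta$ disjoint sets with costs in $[\theta/4,\theta/2]$. Since $q_i<c_i/\theta$ on $U$, each of them fits with probability at least $1/2$. Their $K$ possible unions form a family of value at least 3, so $k<K$.

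Note also that $q(A_j)\le2\delta/\theta=\varepsilon/K$ for every $j$. Independently for each $j<h$, choose a representative $r_j\in A_{j+1}\cup\{*\}$ with
$$\Pr[r_j=i]=\pi_i:=(1-\varepsilon)\,c_i/c(A_j)\qquad(i\in A_{j+1}).$$
These probabilities sum to at most 1. Take an optimal family $\mathcal S$. For $S\in\mathcal S$, let $S'$ consist of $S\setminus U$ and of the bundles $j$ with $r_j\in S$.

Let $Z'$ be the free set of the reduced instance, independent of the representatives. Let $F_j$ be the event that bundle $j$ is requested and $r_j\ne*$. By the ordering of $U$, for $i\in A_{j+1}$,
$$\Pr[F_j,\ r_j=i]\le\pi_i\,q(A_j)\le(1-\varepsilon)q_i\le\Pr[A_{j+1}\setminus Z=\{i\}].$$
We can therefore generate $Z$, with its correct law, as follows. Outside $U$ it agrees with $Z'$. On $A_1$ it is drawn independently. If $F_j$ occurs, then $r_j$ is the only requested option of $A_{j+1}$. Otherwise $Z\cap A_{j+1}$ is drawn afresh from the residual distribution that makes its overall law correct.

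In this coupling $S\subseteq Z$ implies $S'\subseteq Z'$. Moreover, given a value of $Z$ with $A_{j+1}\subseteq Z$, the law of $r_j$ is its law conditioned on the failure of $F_j$. Under that law, $r_j=i$ has probability at least $\pi_i\Pr[\text{bundle }j\text{ is free}]\ge(1-\varepsilon)\pi_i$.

Let $S$ be the best fitting member of $\mathcal S$, or $\emptyset$ if none fits. It follows that
$$\mathbb E[c(S')\mid Z]\ge(1-\varepsilon)^2\bigl(c(S)-c(A_1)-\Delta\bigr),\qquad \Delta=\sum_{j:\,A_j\not\subseteq Z}c(S\cap A_j).$$
Clearly $\mathbb E\Delta\le(\varepsilon/K)\,c(U)$. For each fixed $T\in\mathcal S$ we have $\Pr[A_j\not\subseteq Z\mid T\subseteq Z]\le\varepsilon/K$, so also
$$\mathbb E\Delta\le\frac{\varepsilon}{K}\sum_{T\in\mathcal S}c(T)\Pr[T\subseteq Z]\le\frac{2\varepsilon k}{K}.$$
By (4.1), $\mathbb E\Delta\le2\varepsilon$. Some choice of representatives thus gives a family of value at least $V(k)-O(\varepsilon)$. □

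For the remaining lemmas we work in the reduced instance. An option outside $D$ is *large* if it costs at most $B$, and *huge* otherwise.

### Huge options

**Lemma 4.2.** *If $V'(k)\le2$, there are a set $J$ of huge options and a family $\mathcal S$ of sets of cost at most $B$ such that $|J|+|\mathcal S|\le k$ and*
$$\sum_{i\in J}z_ic_i+v(\mathcal S)\ge V'(k)-O(\varepsilon).$$

*Proof.* Start with an optimal family. If a member $S$ with $c(S)>B$ contains an option of cost at least $(1-\varepsilon)c(S)$, replace $S$ by that singleton. This loses at most a factor $1-\varepsilon$.

Let $\mathcal R$ consist of the other members of cost greater than $B$. Each $S\in\mathcal R$ splits into two disjoint parts of cost at least $\varepsilon c(S)$: take its options in decreasing order of cost until this amount is reached. The first parts form a family of at most $k$ sets, and so do the second parts. Both families have value at most 2. The van den Berg–Kesten and Markov inequalities give
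$$\Pr[v_{\mathcal R}(Z)\ge s]\le4/(\varepsilon s)^2.$$
Since $v_{\mathcal R}(Z)$ is either zero or greater than $B$, integration gives $v(\mathcal R)\le8/(\varepsilon^2B)=8\varepsilon$.

Delete $\mathcal R$. What remains consists of huge singletons and sets of cost at most $B$, and the value of a union of families is at most the sum of their values. □

### Diffuse options

A *level* is a number $t\in\{0,\varepsilon,2\varepsilon,\dots,B\}$. The next lemma determines roughly how many sets are needed to save $t$ on the diffuse options. Its proof uses Shannon's random coding argument and the tilted-information converse of rate–distortion theory (see [14]). We need a version that is uniform in all costs and take rates.

**Lemma 4.3.** *For every level $t>0$ one can compute, in time polynomial in $|I|$ and $1/\varepsilon$, a number $m_t\in\{1,2,\dots\}\cup\{\infty\}$ with the following properties.*

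*(a) If $m_t<\infty$, one also obtains a product distribution on subsets of $D$. With probability at least $1-\varepsilon$ over $Z$ and $m_t$ independent samples from this distribution, some sample fits and costs at least $t$.*

*(b) There is an event $\mathcal E_t$, determined by $Z\cap D$ and of probability at least $1-\varepsilon^8$, such that every $S\subseteq D$ with $c(S)\ge t+7\varepsilon$ satisfies $\Pr[\mathcal E_t,\ S\subseteq Z]\le\varepsilon^9/m_t$.*

*Proof.* Let $\mu=\sum_{i\in D}z_ic_i$. If $\mu\le t+3\varepsilon$, take $m_t=\infty$ and $\mathcal E_t=\{c(Z\cap D)\le\mu+\varepsilon\}$. The variance of $c(Z\cap D)$ is at most $2\theta B$, so (b) follows from Chebyshev's inequality.

Suppose that $\mu>t+3\varepsilon$. For $\lambda>0$ and $i\in D$ put
$$u_i=e^{\lambda c_i},\qquad \rho_i=\max\Bigl\{0,\ z_i-\frac{q_i}{u_i-1}\Bigr\},\qquad \tau=\sum_{i\in D}c_i\rho_i.$$
We have $\rho_i>0$ exactly when $z_iu_i>1$. Hence $\tau=0$ for $\lambda\le1/\theta$. Also $\tau\ge\mu-n/\lambda$, and each $\rho_i$ is nondecreasing in $\lambda$ with slope at most $c_iz_i/q_i\le\theta$. Bisection therefore finds a rational $\lambda\in[1/\theta,n/\varepsilon]$ with $t+\varepsilon\le\tau\le t+2\varepsilon$.

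Let $Y$ be independent of $Z$ and contain each $i\in D$ independently with probability $\rho_i$. Define
$$\Lambda(Z)=\ln\mathbb E_Y\bigl[e^{\lambda c(Y)}\mathbf 1_{Y\subseteq Z}\bigr]=\sum_{i\in D}\Lambda_i .$$
Here $\Lambda_i=0$ if $\rho_i=0$. Otherwise $e^{\Lambda_i}$ equals $z_iu_i$ when $i\in Z$, and $q_iu_i/(u_i-1)$ when $i\notin Z$. In all cases $\mathbb E\,e^{-\Lambda_i}=1$ and $\mathbb E[u_ie^{-\Lambda_i}\mathbf 1_{i\in Z}]\le1$, with equality if $\rho_i>0$. Thus, for every $S\subseteq D$,
$$\mathbb E\bigl[e^{\lambda c(S)-\Lambda}\mathbf 1_{S\subseteq Z}\bigr]\le1,\tag{4.2}$$
with equality when $S$ is a possible value of $Y$.

We next bound the variance of $\Lambda$. If $\rho_i>0$, the two values of $\Lambda_i$ differ by $\ell=\ln(z_i(u_i-1)/q_i)>0$, and
$$\rho_i=z_i(1-e^{-\ell})\ge z_i\ell/(1+\ell).$$
The function $\phi(y)=2\ln(1+y)+\ln^2(1+y)$ is increasing and concave on $[0,\infty)$, with $\phi(0)=0$. Since $q_i(e^\ell-1)\le u_i-1$, we get
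$$\operatorname{Var}\Lambda_i=z_iq_i\ell^2\le\rho_iq_i\,\phi(e^\ell-1)\le\rho_i\,\phi(u_i-1)=\rho_i\lambda c_i(2+\lambda c_i)\le3\lambda^2\theta\rho_ic_i.$$
The last step uses $\lambda\theta\ge1$ and $c_i\le\theta$. Hence $\operatorname{Var}\Lambda\le6\lambda^2\theta B$. The event
$$\mathcal E_t=\{|\Lambda-\mathbb E\Lambda|\le\lambda\varepsilon\}$$
therefore fails with probability at most $6\varepsilon^9\le\varepsilon^8$.

Let $Q$ be the law of $(Z,Y)$ that has density $e^{\lambda c(Y)-\Lambda(Z)}\mathbf 1_{Y\subseteq Z}$ with respect to the independent law. It has the same two marginals, by the definition of $\Lambda$ and the equality case of (4.2). Its relative entropy is $R=\lambda\tau-\mathbb E\Lambda\ge0$. Choose an integer $m_t$ with
$$e^{R+3\lambda\varepsilon}\le m_t\le2e^{R+3\lambda\varepsilon}.$$

If $c(S)\ge t+7\varepsilon$, then (4.2) and $\lambda\varepsilon\ge\varepsilon^{-13}$ give
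$$\Pr[\mathcal E_t,\ S\subseteq Z]\le e^{\mathbb E\Lambda+\lambda\varepsilon-\lambda c(S)}\le e^{-R-4\lambda\varepsilon}\le\varepsilon^9/m_t.$$
This proves (b).

For (a), Chebyshev's inequality gives $Q(|c(Y)-\tau|>\varepsilon)\le2\varepsilon^9$. So, outside a set of values of $Z$ of probability $\varepsilon^8+4\varepsilon^9$, the event $\mathcal E_t$ holds and $Q(|c(Y)-\tau|\le\varepsilon\mid Z)\ge1/2$. Fix such a $Z$. When $|c(Y)-\tau|\le\varepsilon$, the density is at most $e^{R+2\lambda\varepsilon}$. An independent copy of $Y$ therefore fits and costs at least $t$ with probability at least $\frac12e^{-R-2\lambda\varepsilon}$. All $m_t$ copies fail with probability at most $\exp(-e^{\lambda\varepsilon}/2)$.

The total failure probability is below $\varepsilon/2$, so we may sample with rational approximations of the $\rho_i$ of accuracy $\varepsilon/(2nm_t)$. Finally, Jensen's inequality gives $\mathbb E\Lambda\ge0$, so $\ln m_t=O(nB/\varepsilon)$. Polynomially many bits suffice throughout. □

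Put $m_0=1$. A *plan* is a list of pairs $(T,t)$, where $T$ is a set of large options and $t$ is a level with $m_t<\infty$. The *worth* of a pair is $c(T)+t$. The *size* of the plan is the sum of $m_t$ over its pairs. Its *payoff* is the greatest worth of a pair with $T\subseteq Z$, and its *value* is the expected payoff. A plan is *bounded* if every worth is at most $B$.

**Lemma 4.4.** *Let $\mathcal S$ consist of at most $b$ sets, each of cost at most $B$. There is a bounded plan of size at most $(1+\varepsilon)b$ and value at least $v(\mathcal S)-11\varepsilon$.*

*Proof.* If $c(S\cap D)<8\varepsilon$, include the pair $(S\setminus D,0)$. For every other $S\in\mathcal S$, let $t(S)$ be the largest level with $t(S)+7\varepsilon\le c(S\cap D)$. Include $(S\setminus D,t(S))$ with probability $\varepsilon^5/m_{t(S)}$, independently for different $S$. The pair belonging to $S$ has worth between $c(S)-8\varepsilon$ and $c(S)$.

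The randomly included pairs have expected total size at most $\varepsilon^5b$. Hence the size exceeds $(1+\varepsilon)b$ with probability at most $\varepsilon^4$.

Fix $s\in(0,B]$ and condition on $Z\setminus D$. Consider the members $S$ with $c(S)\ge s$ and $S\setminus D\subseteq Z$. If one of them has $c(S\cap D)<8\varepsilon$, the payoff is certainly at least $s-8\varepsilon$.

Otherwise let $y$ be the sum of $1/m_{t(S)}$ over these members. There are $\varepsilon^{-4}$ positive levels, so Lemma 4.3(b) gives
$$\Pr[v_{\mathcal S}(Z)\ge s\mid Z\setminus D]\le\varepsilon^4+\min\{1,\varepsilon^9y\}.$$
By concavity, the pair of at least one of these members is included with probability at least
$$1-e^{-\varepsilon^5y}\ge(1-e^{-1/\varepsilon^4})\min\{1,\varepsilon^9y\}\ge\min\{1,\varepsilon^9y\}-\varepsilon^4.$$

Averaging over $Z\setminus D$ gives $\Pr[\text{payoff}\ge s-8\varepsilon]\ge\Pr[v_{\mathcal S}(Z)\ge s]-2\varepsilon^4$. Integration over $s$ shows that the random plan has expected value at least $v(\mathcal S)-10\varepsilon$. Outcomes of excessive size contribute at most $\varepsilon$ to this expectation. □

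### Large options

A *type* is the set of all large options of one given cost. There are at most $L$ types, and $|T|\le L$ for every pair of a bounded plan.

Sort each type by nonincreasing $z_i$. Repeatedly cut off a shortest initial interval of mass at least $M_0$, called a *reservoir*. If $\varepsilon^{-4}$ reservoirs are obtained, stop and call the remaining options the *tail* of the type. If the mass runs out earlier, the type has no tail. The *head* consists of all large options that lie in no tail. Its mass is at most $M$.

The next proof adapts an idea from [7]: compare dependent solutions with independent ones, and imitate these by sampling among the more probable elements.

**Lemma 4.5.** *For every bounded plan of value $w$, there is a bounded plan of the same size that uses only head options and has value at least $(1-\varepsilon)^2(w-\varepsilon)$.*

*Proof.* Let $C_l$ be the union of the $l$-th reservoirs of the types that have a tail. These $\varepsilon^{-4}$ sets are disjoint. Hence, for some $l$, the best fitting pair $(T,t)$ satisfies $\mathbb E\,c(T\cap C_l)\le\varepsilon^4B=\varepsilon$. Remove $C_l$ from every set of the plan, at a loss of at most $\varepsilon$.

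Independently for each pair and each type, replace the tail options of that type in the pair by a uniformly random subset of its $l$-th reservoir, of equal cardinality. Worths and size are unchanged.

Let $F$ be the event that each of these $l$-th reservoirs $C$ satisfies
$$|Z\cap C|\ge(1-\varepsilon/L)\,z(C)+L.$$
A failure for $C$ requires a deviation of at least $\varepsilon z(C)/(2L)$ from the mean. By Chebyshev's inequality its probability is at most $4L^2/(\varepsilon^2M_0)=\varepsilon/L$. Thus $\Pr[F]\ge1-\varepsilon$.

For $Z$ in $F$, a random $a$-element subset of $C$, with $a\le L$, fits with probability at least $\bigl((1-\varepsilon/L)\,z(C)/|C|\bigr)^a$. Moreover, $z(C)/|C|\ge z_i$ for every tail option $i$ of the same type.

Condition on the head options outside $C_l$, and fix $s>0$. Number the pairs of worth at least $s$ whose part in the head outside $C_l$ fits. Let $x_j$ be the probability that the original tail part of the $j$-th such pair fits. By Harris's inequality, before the replacement the payoff reaches $s$ with probability at most $1-\prod_j(1-x_j)$.

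For each value of $Z\cap C_l$ satisfying $F$, the replacements fit independently, with probabilities at least $(1-\varepsilon)x_j$. After the replacement, the payoff therefore reaches $s$ with probability at least
$$(1-\varepsilon)\Bigl(1-\prod_j\bigl(1-(1-\varepsilon)x_j\bigr)\Bigr)\ \ge\ (1-\varepsilon)^2\Bigl(1-\prod_j(1-x_j)\Bigr).$$
Integrate over $s$, remove the conditioning, and take the best outcome of the replacement. □

The head may still contain arbitrarily many options, with probabilities on arbitrarily many scales. We deal with this by combining random representatives with the linear grouping of Fernandez de la Vega and Lueker [10].

Each head option with $z_i\ge\eta^2$ forms a *singleton pool*. In each type, sort the other head options by nonincreasing $z_i$. Cut them into intervals $G_1,\dots,G_h$ such that $\eta\le z(G_j)<\eta+\eta^2$ for $j<h$, and $z(G_h)<\eta$. The sets $G_1,\dots,G_{h-1}$ are the *interval pools*. There are at most $M/\eta^2$ pools in all.

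A *template* is a set of pairs $(\Gamma,t)$, where $\Gamma$ is a set of at most $L$ pools and $t$ is a level with $m_t<\infty$. It stands for the plan that contains $(T,t)$ for every $T$ obtained by choosing one option from each pool of $\Gamma$. Its size is thus
$$\sum_{(\Gamma,t)}m_t\prod_{G\in\Gamma}|G|.$$
Its payoff depends only on which pools meet $Z$. Both its size and its value can therefore be computed exactly without listing the plan.

**Lemma 4.6.** *Let $b\ge1$. Suppose that a bounded plan uses only head options and has value $w$ and size at most $(1+\varepsilon)b$. Then some template has size at most $(1+2\varepsilon)b$ and value at least $w-4\varepsilon$.*

*Proof.* Delete the pairs with $\Pr[T\subseteq Z]<\varepsilon^4m_t/b$. This loses at most $2\varepsilon^4B=2\varepsilon$. For each $T$, keep only one pair, of highest level. Every remaining pair satisfies
$$m_t\le\varepsilon^{-4}\,b\prod_{i\in T}z_i.\tag{4.3}$$

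Choose representatives $r_G$ independently. A singleton pool is represented by its own option. An interval pool $G_j$ is represented by $i\in G_{j+1}$ with probability $z_i/(\eta+\eta^2)$, and has no representative with the remaining probability. Each option can represent at most one pool. By the ordering, every possible representative $i$ of a pool $G$ satisfies
$$|G|\,z_i\le z(G),\qquad |G|\Pr[r_G=i]\le1.\tag{4.4}$$
For each pair $(T,t)$ in which every option is a representative, put $(\Gamma,t)$ into the template, where $\Gamma$ is the set of pools represented by $T$.

*Size.* By (4.4), the expected size of the template is at most the size of the plan. A fixed $\Gamma$ occurs in at most one pair. Its contribution to the size depends only on the representatives of its pools. By (4.3) and (4.4), this contribution is at most $\varepsilon^{-4}b\prod_{G\in\Gamma}z(G)$.

Changing the representative of one interval pool therefore changes the size by at most
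$$\varepsilon^{-4}b\cdot2\eta\prod_G(1+z(G))\le2\eta\,\varepsilon^{-4}b\,e^M.$$
There are at most $M/\eta$ interval pools. By the Efron–Stein inequality, the variance of the size is at most $4\eta e^{3M}\varepsilon^{-8}b^2\le\varepsilon^6b^2$. The size thus exceeds $(1+2\varepsilon)b$ with probability at most $\varepsilon^4$.

*Value.* Let $Z^0$ be the set of representatives of the pools that meet $Z$. The payoff of the template at $Z$ equals the payoff of the pruned plan at $Z^0$. We compare the law of $Z^0$ with that of $Z$ restricted to the head. Both have independent traces on the singleton pools and on the intervals $G_j$.

On singleton pools the two laws agree. On a first interval $G_1$, their total variation distance is at most $2\eta$. For $i\in G_{j+1}$,
$$\Pr[Z^0\cap G_{j+1}=\{i\}]=\frac{z_i\Pr[Z\cap G_j\ne\emptyset]}{\eta+\eta^2}\in[(1-2\eta)z_i,\ z_i],$$
and $\Pr[Z\cap G_{j+1}=\{i\}]$ lies in the same range. Both traces are empty with probability at least $1-z(G_{j+1})$. Their distance is therefore at most $2\eta\,z(G_{j+1})$.

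The total distance is at most $2\eta(L+M)\le\varepsilon^4$, so the template has expected value at least $w-3\varepsilon$. Outcomes of excessive size contribute at most $\varepsilon$ to this expectation. □

We can now state the algorithm. Put $\omega=\max_iz_ic_i$, computed in the original instance.

**Template Algorithm.**

**Phase 1 (deterministic).** For each $a=0,1,\dots,\lfloor\log_2n\rfloor$, divide the original costs by $2^a\omega$. Compute the reduced instance, the numbers $m_t$ and the pools. For each $j\ge0$ not exceeding $k$ or the number of huge options, let $J$ consist of $j$ huge options with the greatest products $z_ic_i$. Give each template of size at most $(1+2\varepsilon)(k-j)$ and value $w$ the score
$$\frac{1-\varepsilon}{1+2\varepsilon}\,\Bigl(\prod_{i\in J}q_i\Bigr)\Bigl(\sum_{i\in J}z_ic_i+w\Bigr).\tag{4.5}$$
Convert the scores back to the original unit of cost. Return the greatest score $\widehat V$, with the choices that attain it.

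**Phase 2 (randomized).** For each positive level $t$ in the chosen template, draw a list $\mathcal D_t$ of $m_t$ sets as in Lemma 4.3(a). Put $\mathcal D_0=\{\emptyset\}$. List the sets $T\cup Y$, where $(T,t)$ ranges over the plan of the template and $Y\in\mathcal D_t$. If there are more than $k-j$ entries, keep $k-j$ of them uniformly at random. Add the singletons of $J$, and expand the bundles into their original options.

## 5. Approximation results

**Theorem 5.1.** *Let the options be independent, with arbitrary positive rational costs and arbitrary rational take rates in $(0,1)$. Let $k\ge1$ be given in binary, and let $0<\varepsilon<1$. There is a function $f$, triply exponential in a power of $1/\varepsilon$, for which the following hold.*

*(a) A deterministic algorithm computes, in time $f(\varepsilon)|I|^{O(1)}$, a number $\widehat V$ with $(1-\varepsilon)V(k)\le\widehat V\le V(k)$.*

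*(b) A randomized algorithm lists, in time $f(\varepsilon)\,k\,|I|^{O(1)}$, a family of at most $k$ sets whose expected saving is at least $\widehat V$.*

*Proof.* We first show that Phase 2, applied to any candidate at any scale, gives expected value at least its score (4.5).

Condition on the large options, and take the best fitting pair $(T,t)$ of the plan. With probability at least $1-\varepsilon$, some $Y\in\mathcal D_t$ fits and has $c(Y)\ge t$. The entry $T\cup Y$ is then kept with probability at least $1/(1+2\varepsilon)$. So the kept sets have expected value at least $(1-\varepsilon)w/(1+2\varepsilon)$, and their payoff is independent of $Z\cap J$.

Use these sets when $Z\cap J=\emptyset$, and use $\{i\}$ when $Z\cap J=\{i\}$. The first event has probability $\prod_{l\in J}q_l$, and the second has probability at least $z_i\prod_{l\in J}q_l$. This gives (4.5). The output always has at most $k$ sets, so $\widehat V\le V(k)$.

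For the lower bound, note that $\omega\le V(k)\le\sum_iz_ic_i\le n\omega$. One of the scales therefore has $1\le V(k)\le2$, and we work at that scale. Lemmas 4.1 and 4.2 give a set $J$ and a family $\mathcal S$ of at most $b=k-|J|$ sets of cost at most $B$, with
$$\sum_{i\in J}z_ic_i+v(\mathcal S)\ge V(k)-O(\varepsilon).$$
The inequality persists if $J$ is replaced by the algorithm's set of the same cardinality.

Since $v(\mathcal S)\le2$, Lemmas 4.4, 4.5 and 4.6 give a template of size at most $(1+2\varepsilon)b$ and value at least $v(\mathcal S)-O(\varepsilon)$. If $b=0$, take the empty template.

The singletons of $J$ form a feasible family, so $B\Pr[Z\cap J\ne\emptyset]\le2$. Hence $\prod_{i\in J}q_i\ge1-2\varepsilon^3$. The score of this candidate is thus at least
$$V(k)-O(\varepsilon)\ge(1-O(\varepsilon))V(k).$$
Dividing $\varepsilon$ by an absolute constant gives the stated accuracy.

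It remains to bound the time. The constants $L$ and $M$ are exponential in a power of $1/\varepsilon$. The number of pools, and the number of sets of at most $L$ pools, are doubly exponential. The number of templates, and the number of outcomes needed to evaluate one, are triply exponential. Apart from such factors, Phase 1 is polynomial in $|I|$. Phase 2 lists at most $2k$ sets. □

The saving of the output never exceeds $V(k)$. By Markov's inequality, it is at least $(1-\sqrt\varepsilon)V(k)$ with probability at least $1-\sqrt\varepsilon$. Part (a) also provides lower bounds of the kind sought in [1]:
$$W_1-\frac{\widehat V}{1-\varepsilon}\ \le\ W_p\ \le\ W_1-\widehat V.$$

Now let there be $h$ classes, each with a given total demand. We keep the notation $W_p$, for $p\ge h$. The trivial solution has weight $W_h$.

**Corollary 5.2.** *Suppose that the options within each class are independent.*

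*(a) In randomized time $f(\varepsilon)(|I|+p)^{O(1)}$ one finds at most $p$ configurations of expected weight at most $W_p+\varepsilon(W_h-W_p)$.*

*(b) Given $0\le W\le W_h$, let $p^*$ be the least $p$ with $W_p\le W$. In randomized time $f(\varepsilon)(|I|+p^*)^{O(1)}$ one finds at most $p^*$ configurations of expected weight at most $W+\varepsilon(W_h-W)$.*

*(c) Suppose that the trivial solution costs at most $\kappa$ times the ideal cost. Then, in expectation, the solution in (a) has total cost within a factor $1+\kappa\varepsilon$ of the optimum, and give-away within $100\kappa\varepsilon$ percentage points of the optimum.*

*Proof.* Compute $\widehat V$ for each class and each $k\le p-h$, and weight it by the demand of the class. Distribute the $p-h$ additional centers so as to maximize the sum of these estimates. This is done by dynamic programming, as in [2, 16]. The maximum is at least $(1-\varepsilon)(W_h-W_p)$, and Phase 2 attains it in expectation. This proves (a).

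For (b), increase $p$ until the maximum reaches $(1-\varepsilon)(W_h-W)$. This happens no later than $p=p^*$. For (c), note that $W_h$ is at most $\kappa$ times the ideal cost, and that the ideal cost is at most the optimal total cost. □

### Dependent options

Return to a single class, and suppose that $N$ is divided into groups $N_g$ of at most $d$ options. The sets $Z_g=Z\cap N_g$ are independent, but each has an arbitrary given distribution. Every omitted set must meet $N_g$ in a member of a given list $\mathcal A_g$ containing $\emptyset$. This allows exclusions and implications between the options of a group. Define
$$\Phi(R)=\max\Bigl\{\sum_g\mathbb E\,c(Y_g)\ :\ Y_g\in\mathcal A_g,\ \ Y_g\subseteq Z_g,\ \ \sum_g\mathrm I(Z_g;Y_g)\le R\Bigr\},$$
where $\mathrm I$ is mutual information in nats. The maximum is over the conditional laws of $Y_g$ given $Z_g$. This is Shannon's convex program for our source, and it has at most $4^dn$ variables.

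We use the following result of Li and El Gamal [15, proof of Theorem 1]. Let $(X,Y)$ take finitely many values, and let $Y^1,Y^2,\dots$ be independent copies of $Y$, independent of $X$. Using auxiliary randomness, one can select an index $J$ such that $(X,Y^J)$ has the law of $(X,Y)$ and $\mathbb E\ln J\le \mathrm I(X;Y)+2$.

**Theorem 5.3.** *For independent groups of at most $d$ options, $V(p-1)\le\Phi(\ln p)$ for all $p$, and $V(p-1)\ge\Phi(\ln p)-\varepsilon c(N)$ for all $p\ge p_0(d,\varepsilon)$. For fixed $d$ and $\varepsilon$, and every $p$, a randomized algorithm polynomial in $|I|$ and $p$ finds at most $p$ configurations with expected saving at least $V(p-1)-\varepsilon c(N)$.*

*Proof.* The best fitting set $Y$ takes at most $p$ values, counting $\emptyset$. Independence of the groups gives the usual converse
$$\ln p\ge \mathrm I(Z;Y)\ge\sum_g\mathrm I(Z_g;Y\cap N_g).$$
This proves the upper bound. For the other statements it suffices to obtain error $O(\varepsilon)c(N)$, with $1/\varepsilon\ge10$ an integer.

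*Large $p$.* Put $R=\ln p$ and $h=\varepsilon^{-4}$. Choose $p_0$ so that $p\ge p_0$ implies
$$h(d+2)\le\varepsilon R,\qquad (2+2R)^h\le p^{\varepsilon}.$$
The function $\Phi$ is concave and nonnegative, so $\Phi((1-4\varepsilon)R)\ge\Phi(R)-4\varepsilon c(N)$. Solving this convex program approximately, we obtain independent pairs $(Z_g,Y_g)$ with total information at most $(1-3\varepsilon)R$ and $\sum_g\mathbb E\,c(Y_g)\ge\Phi(R)-5\varepsilon c(N)$.

Each group has information at most $d\le R/h$. We can therefore collect the groups into at most $h$ blocks, each of information at most $2R/h$. Apply the quoted result independently to each block $b$, obtaining samples $Y_b^1,Y_b^2,\dots$ and an index $J_b$.

List all unions $\bigcup_{b\in H}Y_b^{j_b}$, where $H$ is any set of blocks and $\prod_{b\in H}j_b\le p^{1-\varepsilon}$. At most $x(1+\ln x)^r$ tuples of $r$ positive integers have product at most $x$. The list, which includes $\emptyset$, thus has at most $p^{1-\varepsilon}(2+2R)^h\le p$ entries.

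Take $H=\{b:\ln J_b\le\varepsilon^3R\}$. Since $\mathbb E\ln J_b\le3R/h$, each block lies outside $H$ with probability at most $3\varepsilon$. The sum $\sum_b\mathbf 1_{b\in H}\ln J_b$ has independent terms, mean at most $(1-2\varepsilon)R$ and variance at most $\varepsilon^3R^2$. It exceeds $(1-\varepsilon)R$ with probability at most $\varepsilon$. Otherwise $\bigcup_{b\in H}Y_b^{J_b}$ is on the list, and it fits. The expected saving is therefore at least $\Phi(R)-9\varepsilon c(N)$.

*Bounded $p$.* Let $k=p-1<p_0$, and build $S_1,\dots,S_k$ group by group. The state of a partial solution consists of the numbers $c(S_j)/c(N)$ and, for each nonempty $H\subseteq\{1,\dots,k\}$, the probability $P_H$ that all $S_j$ with $j\in H$ fit. Processing a group adds to the former numbers and multiplies the latter by factors in $[0,1]$.

After each group, retain one partial solution in each occupied cell of a grid of mesh $\varepsilon/(n2^k)$. This takes polynomial time. By induction, some final state is within $\varepsilon2^{-k}$ of an optimal one in every coordinate. Inclusion–exclusion gives
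$$v(\mathcal S)=\sum_{H\ne\emptyset}(-1)^{|H|+1}P_H\min_{j\in H}c(S_j).$$
The best retained solution is thus within $2\varepsilon c(N)$ of the optimum. □

## 6. Conclusions

When options are independent, the exponential size of the inclusion digraph does not prevent near-optimal choice of configurations. For every $p$, any fixed fraction below one of the optimal saving can be obtained, and the optimum bounded, in time polynomial in the option data and $p$.

The results have clear limits. The function $f$ is far too large for direct implementation, and we report no experiments. Also, the guarantee of Theorem 5.1 is relative to the saving. It gives a relative guarantee on the give-away only when $W_1/W_p$ is bounded. Several questions remain.

- For independent options, is there an approximation scheme for the give-away itself, or for the total cost without the hypothesis of Corollary 5.2(c)?
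- Can $f$ be made singly exponential in a power of $1/\varepsilon$?
- Does the relative guarantee of Theorem 5.1 extend to the groups of Theorem 5.3, or to demands whose dependencies form a tree?
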